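# On the Decay Rates of the Proximal and Accelerated Gradient ODEs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Defazio's decay rates for the proximal point and accelerated gradient ODEs on strongly convex quadratics. In the primal variable, the two ODEs are damped oscillators that share one formula for the damping and have different masses. Both rates can be read off from this formula, and one classical energy identity completes the proof. No diagonalization or eigenvalue computation is needed. The argument also gives an explicit norm in which the decay inequality holds with constant one, correcting a step in the original analysis.

## 1 Introduction

The proximal point method and the accelerated gradient method (AGM) look very different, since one solves a subproblem at each step while the other evaluates a single gradient. Defazio [2019] showed that the second can be obtained from the first by changing the geometry of a dual step. He derived an ODE for each method. His main theorem states that, on $\mu$-strongly convex and $L$-smooth quadratics, these ODEs decay with rates at least

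$$
\rho_{\text{prox}}=\frac{\sqrt{\mu}}{\sqrt{\mu}+\sqrt{L}},\qquad \rho_{\text{AGM}}=\frac12\sqrt{\frac{\mu}{L}}.
$$

The original proof reduces each system to $2\times2$ blocks, solves for their eigenvalues, and studies the discriminants separately for the two methods. It then passes from eigenvalues to trajectories by a lemma that fails for general non-normal matrices (see Section 4).

In this work we treat both methods at once. We write each ODE as $M\ddot w+D\dot w+w=0$ and observe that

$$
2\rho M\preceq D\preceq \rho^{-1}I.
$$

These inequalities ensure that $e^{\rho t}w$ is still a damped oscillator, so its energy cannot increase. That last step is the known spectral shift technique, for which we follow Veselić [2003]. Our contribution is the common form of the two ODEs, in which the inequalities can be checked by inspection. The complete proof consists of the derivation of (3) and (4) in Section 3 and the few lines of Appendix A.

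## 2 The two ODEs

Let $f(x)=\frac12(x-x^*)^TH(x-x^*)$, where $H$ is symmetric and $0\prec\mu I\preceq H\preceq LI$. Its convex conjugate has gradient $\nabla f^*(g)=x^*+H^{-1}g$. Throughout we write

$$
\kappa=L/\mu,\qquad \eta=\sqrt{\mu L}.
$$

Both ODEs have state $u=[z;g]$ and fixed point $u^*=[x^*;0]$. They share the equation

$$
\dot z=-\frac1\eta g-\frac\alpha\eta\dot g, \tag{1}
$$

and are completed by

$$
\begin{aligned}
\text{proximal:}&& \tau\dot g&=z-\nabla f^*(g), & \tau&=1/\eta, & \alpha&=1,\\
\text{AGM:}&& \tau\tfrac{d}{dt}\nabla f^*(g)&=z-\nabla f^*(g), & \tau&=L/\eta, & \alpha&\in[0,1].
\end{aligned}
\tag{2}
$$

The discrete AGM uses $\alpha=\tau/(1+\tau)$. We allow the whole interval, as Defazio does in his appendix. From now on $\rho$ denotes $\rho_{\text{prox}}$ or $\rho_{\text{AGM}}$, according to the ODE under discussion.

## 3 A change of geometry is a change of mass

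After multiplication by $\eta$, either line of (2) reads

$$
M\dot g=\eta(z-x^*)-\eta H^{-1}g,
$$

with $M=I$ for the proximal ODE and $M=LH^{-1}$ for the AGM ODE. Consider

$$
w=z-x^*+\frac\alpha\eta g,
$$

which is the error in Defazio's primal iterate. Equation (1) says exactly that $g=-\eta\dot w$, and so $z-x^*=w+\alpha\dot w$. Substituting these two expressions and dividing by $\eta$ gives the following form.

> **Oscillator form of the two ODEs**
>
> $$
> M\ddot w+D\dot w+w=0,\qquad D=\alpha I+\eta H^{-1}. \tag{3}
> $$

The relevant quantities for each method are:

| ODE | $M$ | $1/\rho$ | $2\rho M$ |
|---|---|---|---|
| Proximal | $I$ | $1+\sqrt\kappa$ | $\preceq I=\alpha I$ |
| AGM | $LH^{-1}$ | $2\sqrt\kappa$ | $=\eta H^{-1}$ |

In each row, $2\rho M$ is at most one of the two terms of $D$, and the other term is positive semidefinite. Also $\alpha\le1$ and $\eta/\mu=\sqrt\kappa\ge1$. So for both methods,

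$$
2\rho M\preceq D\preceq(1+\sqrt\kappa)I\preceq\rho^{-1}I. \tag{4}
$$

### 3.1 Interpretation

An oscillator can be slow for two reasons. With too little damping it keeps swinging, and with too much it creeps. The lower bound on $D$ in (4) excludes the first possibility, and the upper bound excludes the second. For the lower bound, the proximal ODE uses the inertial term $\alpha I$. The AGM ODE uses the curvature term $\eta H^{-1}$, because the change of geometry makes its mass proportional to that term.

## 4 Convergence in continuous time

Defazio's criterion for decay with rate $\rho$ is the inequality $\|u(t)-u^*\|\le e^{-\rho t}\|u(0)-u^*\|$. We establish it in the energy norm

$$
\|u-u^*\|_E^2=p^TMp+w^T\left(I-\rho D+\rho^2M\right)w,\qquad p=\rho w-\frac1\eta g. \tag{5}
$$

This norm depends on the objective and the hyper-parameters, but not on time or on the trajectory.

**Theorem 1.** *The proximal and AGM ODEs (1)–(2) decay with rates at least $\rho_{\text{prox}}$ and $\rho_{\text{AGM}}$ respectively. Precisely, (5) defines a norm, and every solution satisfies, for all $t\ge0$,*

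$$
\|u(t)-u^*\|_E\le e^{-\rho t}\,\|u(0)-u^*\|_E. \tag{6}
$$

*Consequently, for a constant $C$ depending only on $\mu$ and $L$,*

$$
\|u(t)-u^*\|_2\le Ce^{-\rho t}\,\|u(0)-u^*\|_2, \tag{7}
$$

*and every eigenvalue of the linear system has real part at most $-\rho$.*

The proof is in Appendix A.

### The choice of norm

The main text of Defazio [2019] leaves the norm unspecified, while its appendix asserts (7) with $C=1$. That assertion is false, so either an adapted norm or a constant is necessary.

To see this, suppose that $H$ has a unit eigenvector $\xi$ with eigenvalue $\mu>1$. Start either ODE at $z=x^*+\xi$, $g=\mu\xi$. Then $\dot g(0)=0$ and $\dot z(0)=-\xi/\sqrt\kappa$, so

$$
\frac{d}{dt}\log\|u(t)-u^*\|_2\,\Big|_{t=0}=-\frac{1}{(1+\mu^2)\sqrt\kappa}>-\frac1{2\sqrt\kappa}\ge-\rho .
$$

Hence (7) with $C=1$ fails for small $t>0$. The example plotted in that paper, $H=[2,1;1,3]$, is of this kind, as $\mu=(5-\sqrt5)/2>1$.

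The error lies in Lemma 2 of that paper, which equates the norm of a matrix exponential with its spectral radius. The rates and the eigenvalue bounds given there are correct, and Theorem 1 recovers them in full.

## 5 Related Work

The two ODEs, the relation between $z$ and the primal iterate, and the rates are due to Defazio [2019], who builds on the primal-dual form of acceleration of Lan and Zhou [2018]. We know of no other proof written for this theorem.

The work closest to ours in technique is Veselić [2003]. He applies an exponential substitution to a general system $M\ddot x+C\dot x+Kx=0$ and bounds its decay using the energy of the shifted system. Our Lemma 2 is a matrix case of that argument, proved here in full, and we claim no novelty for it. His general rate is a supremum of real parts of roots of scalar quadratics, or equivalently a definiteness threshold for the shifted coefficients. Inequality (4) makes it unnecessary to compute this quantity. The ratios of damping to mass and of damping to stiffness, which (4) controls, also appear in a bound of Bátkai and Engel that Veselić discusses.

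Optimization methods have been described in terms of mass and damping before, for instance by Yang et al. [2018]. Multiplying the AGM case of (3) by $M^{-1}$ gives an equation with Hessian-driven damping [Alvarez et al., 2002]. The high-resolution ODE of Shi et al. [2018] belongs to the same family, with different coefficients. Mehra et al. [2026] bound the spectrum of that ODE by shifting the characteristic polynomial of each mode, a scalar counterpart of the substitution used here.

Lyapunov functions containing a shifted velocity such as $p$ are standard for general strongly convex objectives, but the rates in that setting can be slower. For the heavy ball flow with friction $\theta$, Pasechnyuk-Vilensky and Takáč [2026] show that the worst rate over all finite smoothness constants is at most $\theta/3$. The AGM case of Theorem 1 with $\alpha=0$ requires $\theta/2$.

## 6 Conclusion

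On quadratics, the change of geometry that turns the proximal ODE into the AGM ODE replaces the mass $I$ by $LH^{-1}$. Once the equations are written this way, both decay rates follow from comparing the mass with the two terms of the damping.

# Appendix

## A The energy argument

**Lemma 2.** *Let $\rho>0$, and let $M\succ0$ and $D$ be symmetric matrices with $2\rho M\preceq D\preceq\rho^{-1}I$. Then $K=I-\rho D+\rho^2M$ is positive definite. Along every solution of $M\ddot w+D\dot w+w=0$, the quantity*

$$
E=(\dot w+\rho w)^TM(\dot w+\rho w)+w^TKw
$$

*satisfies $E(t)\le e^{-2\rho t}E(0)$ for $t\ge0$.*

*Proof.* The upper bound on $D$ gives $K\succeq\rho^2M\succ0$. Substituting $w=e^{-\rho t}v$ into the equation gives

$$
M\ddot v+(D-2\rho M)\dot v+Kv=0 .
$$

Since $e^{2\rho t}E=\dot v^TM\dot v+v^TKv$, the lower bound on $D$ gives

$$
\frac{d}{dt}\left(e^{2\rho t}E\right)=2\dot v^T(M\ddot v+Kv)=-2\dot v^T(D-2\rho M)\dot v\le0. \qquad\square
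$$

*Proof of Theorem 1.* By (3) and (4), Lemma 2 applies. The linear map $u-u^*\mapsto(w,p)$ is invertible, with inverse

$$
z-x^*=(1-\alpha\rho)w+\alpha p,\qquad g=\eta(\rho w-p).
$$

As $M$ and $K$ are positive definite, (5) therefore defines a norm. Along a solution $p=\dot w+\rho w$, so $E=\|u-u^*\|_E^2$, and the lemma gives (6).

For (7), note that $I\preceq M\preceq\kappa I$, and hence $\rho^2I\preceq K\preceq I$ by (4). The map above and its inverse have scalar coefficients bounded in terms of $\mu$ and $L$. So $\|\cdot\|_E$ and $\|\cdot\|_2$ are equivalent with constants depending only on $\mu$ and $L$.

Finally, an eigenvalue $\nu$ with eigenvector $\zeta$ gives the complex solution $u-u^*=e^{\nu t}\zeta$. Its real and imaginary parts are $O(e^{-\rho t})$ by (7), so $\operatorname{Re}\nu\le-\rho$. $\square$

For the AGM ODE with $\alpha=0$ we have $D=2\rho M$, so (6) is an equality. Thus no rate larger than $\rho_{\text{AGM}}$ holds for all $\alpha\in[0,1]$.

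## B The heavy ball ODE

The same lemma gives the remaining rate in Defazio's appendix.

**Theorem 3.** *Let $\beta=\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}$ and $\gamma=\frac{4}{(\sqrt L+\sqrt\mu)^2}$. Then the ODE $\ddot w+(1-\beta)\dot w+\gamma Hw=0$ decays with rate $\rho=\frac{\sqrt\mu}{\sqrt\mu+\sqrt L}$ in the norm $\sqrt E$ of Lemma 2, taken with $M=(\gamma H)^{-1}$ and $D=(1-\beta)M$.*

*Proof.* Multiplying the ODE by $M$ puts it in the form of the lemma. Since $1-\beta=2\rho$ and $\gamma\mu=4\rho^2$, we have $2\rho M=D\preceq(2\rho)^{-1}I\preceq\rho^{-1}I$. $\square$
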